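# Age of Gossip With Cellular Drone Mobility via Time Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ nodes split into $f$ equal, fully-connected gossip cells. A drone carries source updates to them, changing cells at rate $\lambda_m$ and disseminating at rate $\lambda_d$. All other rates are constants. Srivastava and Ulukus found that, under fully-connected drone mobility, the slower of these two rates limits the version age. We give a short proof of this dual-bottleneck that treats both regimes at once, by following one set of nodes backward in time. For fully-connected mobility and $f\ge2$, the steady-state version age $X$ of every node has mean of order
$$1+\frac{f}{\lambda_m}+\frac{f}{\lambda_d}+\log\Big(1+\frac{n}{\lambda_d}\Big).$$
The variable $1+X$ also has this order in probability, provided that $f\to\infty$ or that $f/\lambda_m$ is at most of the order of the other terms. This recovers their four scaling formulas wherever those are valid, and shows that three of them need correction when dissemination is very fast. The same argument gives the order of the mean for every irreducible Markov mobility model.

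## I. Introduction

A drone can bring updates to groups of devices that have no other link to a source. Since it serves one group at a time, the devices rely on gossip to pass on what it leaves behind. Their freshness therefore depends on how fast the drone travels, how fast it transmits, and how fast gossip spreads.

Freshness is commonly measured by the age of information [2], or by the version age [3], which counts the source versions that a node has missed. Yates [3] computed the average version age in gossip networks through a recursion for the freshest member of a set of nodes. This was extended to clusters with fixed cluster heads in [4], and later work is surveyed in [5]. Maranzatto and Michelen [6] reversed time to identify the age in a static network with a first passage time. A backtracking argument for rings with non-Poisson updates appears in [7].

Srivastava and Ulukus [1] introduced the cellular drone model. Write $k=n/f$ for the cell size. Their main result assigns the following stochastic orders to the version age under fully-connected mobility.

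| Case | Regime | Condition | Order stated in [1] |
|---|---|---|---|
| 1a | $\lambda_m=\omega(\lambda_d)$ | $n/\lambda_d=O(\log k)$ | $n/\lambda_d$ |
| 1b | $\lambda_m=\omega(\lambda_d)$ | otherwise | $f/\lambda_d+\log k$ |
| 2a | $\lambda_m=O(\lambda_d)$ | $n/\lambda_d=o(1)$ and $f/\lambda_m=o(\log k)$ | $f/\lambda_m$ |
| 2b | $\lambda_m=O(\lambda_d)$ | otherwise | $f/\lambda_m+\log k$ |

Cases 1b and 2b are stated for all but a vanishing fraction of the nodes. The derivation in [1], the only one we know of, follows updates forward in time. It computes two moments of a phase-type distribution and obtains an exponential limit separately in each regime, using a generalized Rényi theorem in the first and $f\to\infty$ in the second. It then imports a gossip spreading time from [8].

In this work, we instead look backward from a single node. The upper bound becomes a sum of three mean waiting times, and the lower bound becomes a first-moment count. No matrices, variances, limiting distributions or outside gossip results are needed, and the regimes are not separated. The time reversal, and the resulting Poisson form of the version age, are ideas of [6], which we adapt to a moving drone. Tracking the freshest member of a set comes from [3]. Balancing the time to reach a set against the wait for its next update appears in [6] and [7].

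In Section III, we prove the bounds for general mobility, which takes no extra work. In Section IV, we specialize to fully-connected mobility, prove one scaling law (Theorem 1), and read off the four cases. The table cannot be proved exactly as printed. Cases 1a, 1b and 2b fail for some large $\lambda_d$, and a very slow drone with boundedly many cells gives no single stochastic order. Sections IV and V determine exactly when each entry holds, and prove it in all those instances.

## II. System Model and the Version Age Metric

We use the model of [1]. The source creates versions at rate $\lambda_e$ and sends its current version to the drone at rate $\lambda_s$. There are $f$ cells with $k=n/f$ nodes each. Every node pushes its version to each other node of its cell at rate $\lambda/(k-1)$, and there is no gossip if $k=1$. Every node also has a clock of rate $\lambda_d/k$. If this clock rings while the drone is in the node's cell, the drone sends its version to the node, and we call this a *delivery*. A receiver always keeps the newer version. All these clocks are independent Poisson processes.

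Independently of the clocks, the drone moves according to a stationary irreducible continuous-time Markov chain (CTMC) on the cells, leaving each cell at rate $\lambda_m$. Its mobility is *fully-connected* if it jumps to each other cell at rate $\lambda_m/(f-1)$. The rates $\lambda_e,\lambda_s,\lambda$ are positive constants, while $f,\lambda_m,\lambda_d$ may depend on $n$ in any way.

Fix any node $i$. Its version age is the source's version number minus its own. We study the steady-state value $X$. This is the version age at time $0$ when the drone and all nodes start with the source's version at time $-t$, and $t\to\infty$.

We write $Y=O_p(g)$ if, for every $\delta>0$, there is $C$ with $\mathbb P[Y>Cg]<\delta$ for all large $n$. We write $Y=\Theta_p(g)$ if, in addition, for every $\delta>0$ there is $c>0$ with $\mathbb P[Y<cg]<\delta$ for all large $n$. Since $X$ can be zero, we state $\Theta_p$ results for $1+X$, and we likewise add $1$ to the orders in the table. This changes nothing when the order diverges. For bounded orders it agrees with [1], where a geometric variable is called $\Theta_p(1)$.

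## III. General Drone Mobility

In this section, we express $X$ through one random time, and then bound that time from both sides.

Let $\pi$ be the stationary probability that the drone is in the cell of node $i$. Let $D$ be the time elapsed, at time $0$, since the drone was last in that cell, with $D=0$ if it is there at time $0$. The relevant time scales are
$$h=\mathbb E[D],\qquad a=\frac1{\pi\lambda_d},\qquad \ell=\frac1\lambda\log(1+\lambda ka).$$
They belong to mobility, dissemination and gossip, respectively. Each node of the cell receives deliveries at mean rate $\pi\lambda_d/k=1/(ka)$.

We now run time backward, so that $s\ge0$ refers to the real time $-s$. The reversed clocks are Poisson processes with the same rates. The reversed drone path is a stationary irreducible CTMC with the same stationary distribution.

Start with $S(0)=\{i\}$. As $s$ increases, add a node to $S$ whenever it pushes to a current member of $S$. Thus $S(s)$ consists of the nodes that can reach $i$ by gossip during $[-s,0]$. It depends only on the gossip clocks. Its size jumps from $m$ to $m+1$ at rate
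$$r_m=\frac{\lambda m(k-m)}{k-1}\le\lambda m,\qquad 1\le m<k. \tag{1}$$
Let $T$ be the first $s$ at which a member of $S(s)$ receives a delivery. Lemma 2 below shows that $T$ is finite.

**Lemma 1.** *There is an exponential variable $R$ of rate $\lambda_s$, independent of $T$, such that, given $T$ and $R$, the version age $X$ is Poisson with mean $\lambda_e(T+R)$.*

**Proof:** For $s<T$, the version of node $i$ at time $0$ equals the newest version held in $S(s)$ just before time $-s$. To see this, step backward over the transmissions one at a time. A transmission to a non-member, or between two members, does not change the newest version in the set. A push from a non-member to a member is accounted for by adding the sender.

At time $-T$, a member receives the drone's version. No node is ever ahead of the drone, so this is the version that $i$ holds at time $0$. Let $-T-R$ be the time of the last source-to-drone update before $-T$. Then $X$ is the number of versions created in $(-T-R,0]$. The lemma follows because the two source clocks are independent of $T$ and of each other. $\blacksquare$

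For the upper bound, we let $S$ grow to a chosen size and then wait for the drone.

**Lemma 2.** *$\mathbb E[T]\le h+a+2\ell+3/\lambda$.*

**Proof:** Fix $j\in\{1,\dots,k\}$. In reversed time, we wait for three events in succession.

First, wait until the time $\sigma$ at which $S$ has $j$ members, and put $B=S(\sigma)$. By (1), the mean wait is a harmonic sum familiar from the complete graph [9],
$$\mathbb E[\sigma]=\sum_{m=1}^{j-1}\frac1{r_m}\le\frac1\lambda\sum_{m=1}^{j-1}\Big(\frac1m+\frac1{k-m}\Big)\le\frac2\lambda(1+\log j),$$
where the last step uses $k-m\ge j-m$. Now condition on the gossip clocks. This fixes $\sigma$ and $B$, and does not affect the drone or the delivery clocks.

Second, wait until the drone is in the cell. By stationarity, this takes mean time $h$.

Third, wait for a delivery to $B$. The drone is in the cell at every such delivery, so by the strong Markov property these deliveries form a delayed renewal process. Our wait also starts with the drone in the cell, so it is distributed as one renewal gap. By the elementary renewal theorem [10, Ch. 3], the mean gap is the reciprocal of the long-run mean rate. That rate is $j/(ka)$, so the mean wait is $ka/j$.

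Since $B\subseteq S(s)$ for all $s\ge\sigma$, the three waits add up to at least $T$. Hence
$$\mathbb E[T]\le\frac2\lambda(1+\log j)+h+\frac{ka}{j}. \tag{2}$$
Take $j=\min\{k,\lceil\lambda ka\rceil\}$. Then $\log j\le\lambda\ell$ and $ka/j\le a+1/\lambda$, which gives the claim. $\blacksquare$

For the lower bound, we count the deliveries that could reach node $i$.

**Lemma 3.** *We have $T\ge D$. Further, for $0<\epsilon<1$,*
$$\mathbb P[T\le\epsilon a]\le\epsilon\qquad\text{and}\qquad\mathbb P[T\le\epsilon\ell]\le\epsilon.$$

**Proof:** A delivery requires the drone to be in the cell, so $T\ge D$. Next, $\mathbb P[T\le s]$ is at most the expected number of deliveries to current members of $S$ up to reversed time $s$. Since $S$ is independent of the deliveries,
$$\mathbb P[T\le s]\le\frac1{ka}\int_0^s\mathbb E|S(u)|\,du. \tag{3}$$
Using $|S(u)|\le k$ gives the first bound. By (1), $\frac{d}{du}\mathbb E|S(u)|\le\lambda\,\mathbb E|S(u)|$, so $\mathbb E|S(u)|\le e^{\lambda u}$. Then (3) and Bernoulli's inequality give
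$$\mathbb P[T\le\epsilon\ell]\le\frac{(1+\lambda ka)^\epsilon-1}{\lambda ka}\le\epsilon. \qquad\blacksquare$$

Lemma 3 gives $\mathbb E[T]\ge h$ and $\mathbb E[T]\ge\max\{a,\ell\}\int_0^1(1-\epsilon)\,d\epsilon=\max\{a,\ell\}/2$. Together with Lemmas 1 and 2, this shows that for every irreducible mobility CTMC,
$$\mathbb E[X]=\lambda_e\Big(\frac1{\lambda_s}+\mathbb E[T]\Big)=\Theta(1+h+a+\ell). \tag{4}$$
The implied constants depend only on $\lambda_e,\lambda_s,\lambda$.

## IV. Fully-Connected Drone Mobility

In this section, we obtain the order of the version age in probability. We first transfer lower bounds from $T$ to $X$.

**Lemma 4.** *For all $q>0$ and $\epsilon>0$,*
$$\mathbb P[1+X\le\epsilon^2q]\le\mathbb P[T\le\epsilon q]+\epsilon/\lambda_e.$$

**Proof:** A Poisson variable $Z$ with mean $z$ satisfies $\mathbb E[1/(1+Z)]=(1-e^{-z})/z\le1/z$. By Lemma 1 and Markov's inequality applied to $1/(1+X)$,
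$$\mathbb P[1+X\le\epsilon^2q\mid T]\le\frac{\epsilon^2q}{\lambda_eT}.$$
This is at most $\epsilon/\lambda_e$ when $T>\epsilon q$. $\blacksquare$

**Theorem 1.** *Let the drone have fully-connected mobility, let $f\ge2$, and put*
$$g_0=1+\frac f{\lambda_d}+\log\Big(1+\frac n{\lambda_d}\Big),\qquad g=g_0+\frac f{\lambda_m}.$$
*Then the steady-state version age of every node satisfies $\mathbb E[X]=\Theta(g)$ and $1+X=O_p(g)$. If $f\to\infty$ or $f/\lambda_m=O(g_0)$, then $1+X=\Theta_p(g)$.*

**Proof:** Here $\pi=1/f$, so $a=f/\lambda_d$ and $\ell=\Theta(\log(1+n/\lambda_d))$. The CTMC is symmetric, so the reversed drone enters the cell from any other cell at rate $\lambda_m/(f-1)$. Thus $D=0$ with probability $1/f$, and otherwise $D$ is exponential with that rate. Using $T\ge D$, we get
$$h=\frac{(f-1)^2}{f\lambda_m}=\Theta\Big(\frac f{\lambda_m}\Big),\qquad \mathbb P\Big[T\le\frac{\epsilon f}{\lambda_m}\Big]\le\frac1f+\epsilon. \tag{5}$$
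Now (4) gives $\mathbb E[X]=\Theta(g)$, and Markov's inequality gives $1+X=O_p(g)$.

For the lower bound, let $q=\max\{1,a,\ell,f/\lambda_m\}$ if $f\to\infty$, and let $q=\max\{1,a,\ell\}$ otherwise. Under the hypothesis, $q=\Theta(g)$. For $0<\epsilon<1$,
$$\mathbb P[1+X\le\epsilon^2q]\le\epsilon+\epsilon/\lambda_e+o(1).$$
Indeed, the left side is zero if $q=1$. For the other values of $q$, the bound follows from Lemma 4 together with Lemma 3 or (5). Since $\epsilon$ is arbitrary, the proof is complete. $\blacksquare$

The constants are the same for all nodes, so no exceptional set of nodes is needed.

It remains to compare $g$ with the table. Put
$$b=\frac{f}{\min\{\lambda_m,\lambda_d\}},\qquad L=\log\Big(1+\frac n{\lambda_d}\Big),$$
so that $g=\Theta(1+b+L)$. Since $n/\lambda_d\le kb$, we have $L\le\log k+b$. Therefore $g=O(1+b+\log k)$ always, and $g=\Theta(1+b+\log k)$ if and only if
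$$\log k=O(1+b+L). \tag{6}$$
Condition (6) holds, for example, if $\lambda_d=O(n^{1-\delta})$ for some fixed $\delta>0$, if $\lambda_d=O(f)$, or if $b=\Omega(\log k)$. In particular, $g=\Theta(b)$ whenever $b=\Omega(1+\log k)$. This is the dual-bottleneck: only the slower of the two drone rates matters.

The two regimes of [1] now read as follows.

**Regime 1 ($\lambda_m=\omega(\lambda_d)$).** Here $f/\lambda_m=O(g_0)$, so Theorem 1 applies for all $f\ge2$, and $b=\Theta(f/\lambda_d)$.

- In case 1a, $b=O((\log k)/k)=O(1)$, so $1+X=\Theta_p(1+\log(1+n/\lambda_d))$. This is the stated order $1+n/\lambda_d$ exactly when $n/\lambda_d=O(1)$.
- In case 1b, $1+X=\Theta_p(1+f/\lambda_d+\log k)$ exactly when (6) holds.

**Regime 2 ($\lambda_m=O(\lambda_d)$).** Here $b=\Theta(f/\lambda_m)$. Assume that $f\to\infty$, as in the derivation in [1], or that $f/\lambda_m=O(g_0)$.

- In case 2a, $L=o(1)$, so $1+X=\Theta_p(1+f/\lambda_m)$, as stated.
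- In case 2b, $1+X=\Theta_p(1+f/\lambda_m+\log k)$ exactly when (6) holds.

In all four cases, the stated order (with $1$ added) is a valid $O_p$ bound without any further condition.

## V. Remarks

**Remark 1.** The conditions in cases 1a, 1b and 2b can fail. Take $f=k=\sqrt n$. In each row below, the formula of [1] gives order $\log n$.

| Case | $\lambda_m$ | $\lambda_d$ | Order by Theorem 1 |
|---|---|---|---|
| 1a | $n^2$ | $n/\log n$ | $\log\log n$ |
| 1b | $n^2$ | $n/\log^2n$ | $\log\log n$ |
| 2b | $n$ | $n$ | $1$ |

The last row can be checked without using gossip at all, since (2) with $j=1$ already gives $\mathbb E[T]=O(1)$. The discrepancy arises because $\log k$ is the time for gossip to spread from one informed node. A fast drone informs many nodes, and the delay falls to order $\log(1+n/\lambda_d)$.

**Remark 2.** The hypothesis for $\Theta_p$ in Theorem 1 cannot be removed. Suppose that, along a subsequence, $f\ge2$ is constant and $f/\lambda_m=\omega(g_0)$. By (5) and Lemma 4, $1+X>\epsilon^2f/\lambda_m$ with probability at least $1/4$, for a small fixed $\epsilon$.

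On the other hand, let $T'$ be defined like $T$, with the same clocks but with the drone parked in the cell. Lemma 2, with $\pi=1$ and $h=0$, gives $\mathbb E[T']=O(g_0)$. Hence $\mathbb P[T'\le Cg_0]\ge1/2$ for some constant $C$. Independently of $T'$, the actual drone stays in the cell throughout $[-Cg_0,0]$ with probability $e^{-\lambda_mCg_0}/f\to1/f$. When both events occur, $T=T'\le Cg_0$. By Lemma 1 and Markov's inequality, $1+X$ is then at most a constant multiple of $g_0$ with probability bounded away from zero. So $1+X$ keeps mass on two separated scales and has no $\Theta_p$ order.

If there is no such subsequence, then every subsequence has a further subsequence satisfying the hypothesis of Theorem 1, and hence $1+X=\Theta_p(g)$. Thus, for $f\ge2$, Theorem 1 gives the stochastic order whenever one exists. In particular, it implies every true instance of the table in Section I.

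**Remark 3.** Other mobility models enter (4) only through $\pi$ and $h$. If $f=1$, then $D=0$, and the proof of Theorem 1 gives $1+X=\Theta_p(g_0)$. For constant $\lambda_d$ this is order $\log n$, in agreement with [3]. If the drone performs a symmetric nearest-neighbor walk on a ring of cells, the mean time to reach a cell from distance $x$ is $x(f-x)/\lambda_m$. Averaging gives $h=(f^2-1)/(6\lambda_m)$, so for $f\ge3$,
$$\mathbb E[X]=\Theta\Big(1+\frac{f^2}{\lambda_m}+\frac f{\lambda_d}+\log\Big(1+\frac n{\lambda_d}\Big)\Big).$$
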